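# Minimax Regret of Jointly Sparse Linear Bandits and Static Data Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $T$ linear bandit tasks of length $N$ whose weight vectors in $\mathbb R^d$ share a support of size $s$. Each task has an arbitrary finite decision set, and no compatibility, diversity or minimum signal condition is imposed. We characterize the minimax regret of multi-task and meta-learning, for all parameter values, up to a factor $s^{3/2}$ and logarithms. The number of tasks needed for dimension-free regret turns out to be a data structure quantity: the largest dimension that can be compressed to $d$ numbers so that each coordinate is approximately recovered from $s$ of them. We deduce that $d^{2-1/s}$ tasks always suffice, and that for $s\le2$ the minimax regret is $\widetilde\Theta(T\sqrt N+\sqrt{dTN})$. We also show that reducing the number of tasks to $d^{2-\epsilon}$, with regret polynomial in $s$, would give a polynomial lower bound for static linear data structures on an explicit problem.

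## 1 INTRODUCTION

Sparsity alone does not free a linear bandit from the ambient dimension. When $s$ of the $d$ weights are nonzero, the worst-case regret over $N$ rounds is of order $\sqrt{sdN}$ [Abbasi-Yadkori et al., 2012, Lattimore and Szepesvári, 2020]. An oracle that knows the relevant features pays about $s\sqrt N$. Cella and Pontil [2021] proposed to close this gap by solving many tasks with a common support. They analyzed a group-lasso policy under a compatibility condition, and asked for minimax optimal policies.

**Research Objectives and Challenges.** We ask what joint sparsity is worth by itself, on arbitrary decision sets. Unrelated weights on a known support cost $sT\sqrt N$, and identical tasks cost $\sqrt{sdTN}$. This suggests the rate

$$\widetilde\Theta\big(sT\sqrt N+\sqrt{sdTN}\big),\tag{1}$$

under which about $d$ tasks would remove the dimension.

There are two obstacles. Weights can change sign between tasks, so weak evidence about the support accumulates only through second moments. Moreover, correlated features allow heavy cancellation inside a sum of only $s$ terms. We show that the possible extent of this cancellation determines the regret.

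**Previous Work.** Joint sparsity is a special case of a shared low-rank representation. For general decision sets, Hu et al. [2021] obtain regret $\widetilde O(T\sqrt{sdN}+d\sqrt{sTN})$, which does not improve on solving sparse tasks separately. Oracle rates are known for well-conditioned arms [Yang et al., 2021, 2022, Cella et al., 2023]. Duong et al. [2024, 2026] handle sequential tasks without diversity, but need ellipsoidal decision sets and a number of tasks that grows with $N$. For one task, the dimension can be traded for a polynomial dependence on the number of arms [Flynn et al., 2025]. Our bounds do not depend on that number.

We borrow several tools:

- The lower bound uses sign mixtures from signal detection [Ingster and Suslina, 2003]. Nearly orthogonal vectors also drive lower bounds for misspecified bandits [Lattimore et al., 2020, Dong and Yang, 2023].
- The policy uses optimal design [Kiefer and Wolfowitz, 1960], pairwise tests [Birgé, 2006] and probes of geometrically varying length [Li et al., 2018].
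- Its design step follows the decoupling and minimax arguments of Russo and Van Roy [2016] and Foster et al. [2021].
- The exponent $2-1/s$ comes from cell sampling [Siegel, 2004, Panigrahy et al., 2010, Larsen, 2012].

**Contributions and Organization.** Section 3 introduces an extremal constant of sparse vectors, relates it to sketching, and bounds it. Section 4 presents the policy. Section 5 contains the main result, that this constant characterizes the minimax regret. Section 6 shows that (1), and even much weaker upper bounds, would imply data structure lower bounds far beyond those known. We do not determine the order of the constant for $s\ge3$, and our policy is not computationally efficient.

## 2 PRELIMINARIES

The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $L=\log(e\,dNT)$, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $L$.

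### 2.1 LINEAR BANDITS

Task $t\in[T]$ has a decision set $\mathcal K_t\subset\mathbb R^d$, revealed when the task starts, and an unknown vector $\mathbf w_t$. In its round $i\in[N]$, the learner pulls $\mathbf x_{t,i}\in\mathcal K_t$ and observes $y_{t,i}=\mathbf x_{t,i}^\top\mathbf w_t+\eta_{t,i}$.

**Assumption A** (Bounded Means). *Each $\mathcal K_t$ is finite and $|\mathbf x^\top\mathbf w_t|\le1$ on $\mathcal K_t$. Given the whole past, including the learner's random choices, $\eta_{t,i}$ is centered and 1-sub-Gaussian.*

### 2.2 JOINTLY SPARSE TASKS

Let $\mathcal J$ be the family of subsets of $[d]$ of size $s$.

**Assumption B** (Joint Sparsity). *Some unknown $J^*\in\mathcal J$ contains the support of every $\mathbf w_t$.*

In the *multi-task* setting, all tasks advance together, one round at a time. In the *meta-learning* setting, each task ends before the next starts. We call a set of tasks played together a *group*, so there is either one group of size $T$ or $T$ groups of size one. The minimax regret is

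$$R^*(d,s,T,N)=\inf_{\text{policy}}\ \sup_{\text{instance}}\ \mathbb E\sum_{t=1}^T\sum_{i=1}^N\Big(\max_{\mathbf x\in\mathcal K_t}\mathbf x^\top\mathbf w_t-\mathbf x_{t,i}^\top\mathbf w_t\Big).$$

Every statement about $R^*$ holds in both settings.

## 3 SPARSE VECTORS AND LOCAL SKETCHES

Let $\phi(z)=\min\{z^2,z^4\}$. Up to constants, this is the information that one Gaussian observation gives about the presence of a signal of size $z$ and unknown sign. Note that $\phi(rz)\le r^2\phi(z)$ for $0\le r\le1$.

**Definition 1** (Hiding Amplitude). *A finitely supported law of a pair $(\mathbf a,\boldsymbol\theta)\in\mathbb R^d\times\mathbb R^d$ is admissible if $\boldsymbol\theta$ is $s$-sparse and $\mathbf a^\top\boldsymbol\theta=1$. With $(\mathbf a',\boldsymbol\theta')$ an independent copy, define*

$$\lambda_T=\lambda_T(d,s)=\sup\Big\{\lambda\ge0:\ \mathbb E\,\phi(\lambda\,\mathbf a'^\top\boldsymbol\theta)\le\frac1T\ \text{ for some admissible law}\Big\}.$$

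Here each hypothesis $\boldsymbol\theta$ has a good arm $\mathbf a$, and that arm reveals little about the other hypotheses.

**Definition 2** (Local Sketch Capacity). *$\mathsf M=\mathsf M(d,s)$ is the largest $M$ for which there exist $A\in\mathbb R^{d\times M}$ and $\Theta\in\mathbb R^{M\times d}$, with $s$-sparse rows in $\Theta$, such that*

$$\|\Theta A\mathbf v-\mathbf v\|_4\le\tfrac12\|\mathbf v\|_1\qquad\text{for all }\mathbf v\in\mathbb R^M.$$

One stores the $d$ numbers $A\mathbf v$ and estimates any coordinate of $\mathbf v$ by reading $s$ of them. This is a deterministic point-query sketch [see Nelson et al., 2014] with a limit on the number of reads. Clearly $\mathsf M\ge d$.

**Lemma 1.** $\ \frac13(\mathsf M/T)^{1/4}\le\lambda_T\le\max\{1,\,12\sqrt{\mathsf M/T}\}$.

**Theorem 1** (Bounds on the Amplitude). *For all $1\le s\le d$ and $T\ge1$,*

$$\frac dT\ \le\ \lambda_T^2\ \le\ \frac{12\,d}{\sqrt T\,\min\{d,T\}^{1/(2s)}}.$$

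*If $s\le2$, then also $\lambda_T\le C\log(2d)\,(1+\sqrt{d/T})$.*

Taking $T=\lceil d^{2-1/s}\rceil$ gives $\mathsf M\le Cd^{2-1/s}$. Both results are proved in Appendix A.

## 4 A PROBING BANDIT POLICY

Fix any $\Lambda\ge1+\lambda_T$. The policy keeps a probability vector $q$ on $\mathcal J$. For a finite set $\mathcal A$ of active arms, it first finds a few arms from which most supports can predict any given reward.

**Lemma 2** (Anchors). *Let $k=\lceil CsL\rceil$. There exist $\mathbf z_1,\dots,\mathbf z_k\in\mathcal A$, sets $\mathcal A_J\subseteq\mathcal A$, and vectors $\mathbf c_J(\mathbf x)\in\mathbb R^k$ of Euclidean norm at most one for $\mathbf x\in\mathcal A_J$, with the following properties. Put*

$$\mathbf r_J(\mathbf x)=\mathbf x-\sum_{i\le k}c_{J,i}(\mathbf x)\mathbf z_i\ \text{ on }\mathcal A_J,\qquad \mathbf r_J(\mathbf x)=\mathbf 0\ \text{ elsewhere}.$$

*(a) For every $\mathbf x\in\mathcal A$, $\ q\{J:\mathbf x\in\mathcal A_J\}\ge3/4$.*

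*(b) If $\mathbf w$ is supported on $J$ and $|\mathbf x^\top\mathbf w|\le1$ on $\mathcal A$, then $|\mathbf r_J(\mathbf x)^\top\mathbf w|\le e^{-L}$ on $\mathcal A$.*

The bias of support $J$ at arm $\mathbf x$ is $b_J(\mathbf x;\mathbf w)=\mathbf r_J(\mathbf x)^\top\mathbf w$. The bias of a median vote among supports is controlled by

$$\rho(\mathbf w)=\max_{\mathbf x\in\mathcal A}\ \max\big\{r\ge0:\ q\{J:|b_J(\mathbf x;\mathbf w)|\ge r\}\ge1/4\big\}.$$

The next lemma is the key step. It gives one distribution of probes that exposes this bias for every sparse vector.

**Lemma 3** (Probing Design). *There exist a distribution $\pi$ on $\mathcal A$ and functions $\omega_{J,I}:\mathcal A\to[0,1]$, for $J,I\in\mathcal J$, with $\mathbb E_\pi\omega_{J,I}^2\le1/T$, such that for every $I$ and every $\mathbf w$ supported on $I$,*

$$q\Big\{J:\ \mathbb E_{\mathbf x\sim\pi}\big[\omega_{J,I}(\mathbf x)\,b_J(\mathbf x;\mathbf w)^2\big]\ge\frac{\rho(\mathbf w)^2}{128\,s\Lambda^2T}\Big\}\ge\frac1{16}.$$

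Algorithm 1 describes one *pass* over a group $\mathcal T$. Its parameter $n$ is a power of two, and $\beta^2=C_0L/n$. The absolute constants $\gamma\le1/8$ and $C_0$ are fixed in Appendix B. The map $\mathrm{clip}$ projects onto $[-1,1]$.

> **Algorithm 1** Probing Pass
>
> For each $t\in\mathcal T$, apply Lemmas 2 and 3 to its active set and the current $q$. Draw all probe arms independently, before any pull. Then, in each task:
>
> 1. Pull every anchor $2n$ times. The two halves give vectors of averages $\bar{\mathbf y}^{(1)},\bar{\mathbf y}^{(2)}$. Set $f_J^{(i)}(\mathbf x)=\mathbf c_J(\mathbf x)^\top\bar{\mathbf y}^{(i)}$ on $\mathcal A_J$, and zero elsewhere.
> 2. At each level $j=0,\dots,\log_2n$, take $s2^j$ probes from $\pi$ and pull each $n/2^j$ times. Declare $J$ *refuted* if the average reward of some level-$j$ probe $\mathbf x\in\mathcal A_J$ differs from $f_J^{(1)}(\mathbf x)$ by more than $2^{j/2}\beta$.
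> 3. Pull the first level-0 probe $X_t$ another $n$ times. Let $u_{t,J}^{(i)}$ be its average over the $i$-th set of $n$ pulls minus $f_J^{(i)}(X_t)$. Set $u_{t,J}^{(i)}=0$ if $X_t\notin\mathcal A_J$.
> 4. Output, for each active $\mathbf x$, a $q$-weighted median of the values $f_J^{(1)}(\mathbf x)$.
>
> Set $Y_{J,I}=2$ if $J$ was refuted in some task of $\mathcal T$, and otherwise
> $$Y_{J,I}=\mathrm{clip}\Big(\frac\gamma{\beta^2}\sum_{t\in\mathcal T}\omega^t_{J,I}(X_t)\,u^{(1)}_{t,J}u^{(2)}_{t,J}\Big).$$
> Update $q_I\leftarrow q_I(1+D_I/32)$, where $D_I=\sum_Jq_J(Y_{J,I}-Y_{I,J})$.

Since $|D_I|\le3$ and $\sum_Iq_ID_I=0$, the vector $q$ remains a positive probability vector.

A *phase* consists of $H=\lceil2^{16}sL\rceil$ passes. Its estimate $\widehat f_t$ is the pointwise median of their outputs. Let $\nu$ be the least power of two that is at least $\max\{1,\Lambda\sqrt{N/s}\}$.

The policy starts each task with all arms active and runs phases $\ell=1,2,\dots$ until the horizon. Phase $\ell$ uses $n_\ell=2^\ell\nu$. At its end, the policy discards arms whose estimate is more than $2\cdot2^{-\ell}$ below the largest one. Each phase index has its own vector $q$, initially uniform and handed from group to group. Phase lengths are deterministic and equal across tasks.

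**Proposition 1.** *Fix a phase $\ell$ that ends within the horizon. Let $\varepsilon_{t,\ell}$ be the largest error $|\widehat f_t(\mathbf x)-\mathbf x^\top\mathbf w_t|$ over the arms active in that phase. With probability at least $1-2e^{-2L}$,*

$$\sum_{t=1}^T\varepsilon_{t,\ell}^2\le\frac{C\,sL^2\Lambda^2\,T}{n_\ell}.$$

The proofs for this section are in Appendix B.

## 5 MULTI-TASK AND META-LEARNING

### 5.1 BOUNDING THE MINIMAX REGRET

**Theorem 2** (Upper Bound). *Under Assumptions A and B, the policy of Section 4 has expected regret at most $Cs^{3/2}L^3\Lambda\,T\sqrt N$.*

**Theorem 3** (Lower Bound). *There exist one finite decision set and a random $s$-sparse vector $\mathbf w$ satisfying Assumption A with the following property. Let $\mathbf w_t=\sigma_t\mathbf w$, with independent uniform signs $\sigma_t$, and let the noise be standard Gaussian. Then every policy has expected regret at least $c\min\{N,(1+\lambda_T)\sqrt N\}$ in each of the $T$ tasks.*

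Both theorems are proved in Appendix C. Together with Section 3, they give our main result.

**Corollary 1** (Minimax Regret). *For all $1\le s\le d$ and $T,N\ge1$,*

$$c\ \le\ \frac{R^*(d,s,T,N)}{T\min\{N,\ (1+\lambda_T)\sqrt N\}}\ \le\ Cs^{3/2}L^3.$$

*In particular, for $N\ge d$:*

*(a) $\ c\,\big(1+(\mathsf M/T)^{1/4}\big)\le R^*/(T\sqrt N)\le Cs^{3/2}L^3\big(1+\sqrt{\mathsf M/T}\big)$.*

*(b) If $T\ge d^{2-1/s}$, then $R^*=\widetilde O(s^{3/2}T\sqrt N)$.*

*(c) If $s\le2$, then $R^*=\widetilde\Theta(T\sqrt N+\sqrt{dTN})$.*

**Result Discussion.** Call the regret *dimension-free* if it is at most $(sL)^{O(1)}\sqrt N$ per task. By (a), this is achievable exactly when $T\ge\mathsf M(d,s)/(sL)^{O(1)}$. Up to such factors, playing the tasks together or in sequence makes no difference. Tasks that share one decision set and differ only by a sign are already as hard as the general case.

**Remark 1.** *Corollaries 1 and 2 of Cella and Pontil [2021] state total regret $\widetilde O(s\sqrt{TN})$ and transfer regret $\widetilde O(s\sqrt{N/T})$. These cannot hold with hidden constants independent of $T$. Take $d=s=1$, arms $\{0,1\}$, and weights $\pm1/(2\sqrt N)$ with independent signs. The tasks are then unrelated two-armed bandits, and each costs $\Omega(\sqrt N)$.*

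### 5.2 BOUNDING THE TRANSFER REGRET

Suppose that tasks, including their decision sets and noise laws, are drawn independently from an unknown distribution satisfying Assumptions A and B. The transfer regret is the expected regret on a new task after $T$ earlier ones.

**Corollary 2.** *The minimax transfer regret lies between $c\min\{N,(1+\lambda_T)\sqrt N\}$ and $Cs^{3/2}L^3\min\{N,(1+\lambda_T)\sqrt N\}$.*

*Proof.* Run the meta-learning policy on the first $T$ tasks. For the new task, restore the vectors $q$ held before a uniformly random one of them. The expected regret is then the average regret bounded in Theorem 2. For the lower bound, apply Theorem 3 with $T+1$ tasks and use $\lambda_{T+1}\ge\lambda_T/\sqrt2$. □

## 6 FROM REGRET BOUNDS TO DATA STRUCTURE LOWER BOUNDS

A *linear data structure* for $Q\in\mathbb R^{M\times m}$, with space $d$ and $s$ reads, is a factorization $Q=\Theta U$ in which $U\in\mathbb R^{d\times m}$ is arbitrary and $\Theta$ has $s$-sparse rows. It stores $U\mathbf v$ and returns any entry of $Q\mathbf v$ after reading $s$ cells.

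For $m$ a power of two, let $Q_m$ be the $m^2\times m$ dual BCH matrix

$$(Q_m)_{(a,b),x}=m^{-1/2}(-1)^{\mathrm{Tr}(ax+bx^3)},\qquad a,b,x\in\mathbb F_m.$$

For a polynomial $g$ of odd degree over $\mathbb F_m$, one has $|\sum_x(-1)^{\mathrm{Tr}\,g(x)}|\le(\deg g-1)\sqrt m$ [Carlitz and Uchiyama, 1957]. So the rows of $Q_m$ are unit vectors whose pairwise inner products have magnitude at most $2/\sqrt m$.

**Theorem 4.** *If $Q_m$ has a linear data structure with space $d$ and $s\le d$ reads, then*

$$R^*(d,s,T,N)\ge c\,T^{3/4}\sqrt{mN}\qquad\text{for all }T\ge1,\ N\ge m.$$

*Consequently, suppose there are constants $\epsilon\in(0,1)$ and $B\ge1$ such that $R^*\le B(sL)^B\,T\sqrt N$ whenever $T\ge d^{2-\epsilon}$. Then every linear data structure for $Q_m$ with space at most $m^{1+\epsilon/4}$ needs $\Omega(m^{\epsilon/(8B)}/\log m)$ reads.*

*Proof.* Let $\mathbf v_i$ and $\boldsymbol\theta_i$ be the rows of $Q_m$ and $\Theta$, and put $\mathbf a_i=U\mathbf v_i$. Then $\mathbf a_j^\top\boldsymbol\theta_i=\mathbf v_i^\top\mathbf v_j$. The uniform law on these pairs is admissible, and $\mathbb E(\mathbf a'^\top\boldsymbol\theta)^4\le17/m^2$. Hence $\lambda_T\ge(m^2/(17T))^{1/4}$, and Theorem 3 gives the first claim.

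For the second, take $N=m$ and $T=\lceil d^{2-\epsilon}\rceil\le2m^{2-\epsilon/2}$. This gives $B(sL)^B\ge c\,m^{\epsilon/8}$, with $L=O(\log m)$. □

**Result Discussion.** For explicit problems with polynomially many queries, cell sampling gives $s=\Omega(\log m/\log(2d/m))$. At space $m^{1+\epsilon/4}$ this is only a constant. Going substantially further is a long-standing problem, which Dvir et al. [2019] connect to matrix rigidity and circuit lower bounds. Polynomial bounds exist for specially constructed problems [Golovnev et al., 2020], but we know of none for a matrix like $Q_m$ with unrestricted real coefficients.

The natural rate (1) would imply still more. Taking $T=\lceil d/s\rceil$ and $N=m$ in Theorem 4 would give the trade-off $ds^3=\widetilde\Omega(m^2)$. Conversely, Corollary 1(a) turns any proof that $d^{1+\epsilon}$ tasks are necessary into a local sketch for dimension $d^{1+\epsilon}/(sL)^{O(1)}$.

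**Remark 2.** *Requiring $\|\mathbf x\|_2\le1$ and $\|\mathbf w_t\|_2\le1$ does not remove the obstacle. The hard instance can be rescaled to satisfy both once $N\ge\lambda_T^2\max\|\mathbf a\|_2^2\max\|\boldsymbol\theta\|_2^2$. The second claim of Theorem 4 then holds for data structures with polynomially bounded coefficients.*

## 7 CONCLUSIONS

We characterized the minimax regret of jointly sparse linear bandits on arbitrary fixed decision sets, up to a factor $s^{3/2}L^3$. The dimension disappears from the regret once the number of tasks reaches the local sketch capacity. This capacity is nearly linear in $d$ for $s\le2$, and lies between $d$ and $Cd^{2-1/s}$ in general. An exponent below two that is uniform in $s$, with regret polynomial in $s$, would prove polynomial data structure lower bounds. The first open case is $s=3$. Efficient policies and the exact dependence on $s$ are also open.

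## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. In *AISTATS*, 2012.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques*, 2006.

L. Carlitz and S. Uchiyama. Bounds for exponential sums. *Duke Mathematical Journal*, 1957.

L. Cella and M. Pontil. Multi-task and meta-learning with sparse linear bandits. In *UAI*, 2021.

L. Cella, K. Lounici, G. Pacreau, and M. Pontil. Multi-task representation learning with stochastic linear bandits. In *AISTATS*, 2023.

J. Dong and L. F. Yang. Does sparsity help in learning misspecified linear bandits? In *ICML*, 2023.

T. Duong, Z. Wang, and C. Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. In *NeurIPS*, 2024.

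T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. *arXiv:2612.02637*, 2026.

Z. Dvir, A. Golovnev, and O. Weinstein. Static data structure lower bounds imply rigidity. In *STOC*, 2019.

H. Flynn, J. Olkhovskaya, and P. Rognon-Vael. Sparse nonparametric contextual bandits. *arXiv:2503.16382*, 2025.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. *arXiv:2112.13487*, 2021.

A. Golovnev, G. Posobin, O. Regev, and O. Weinstein. Polynomial data structure lower bounds in the group model. In *FOCS*, 2020.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. In *ICML*, 2021.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

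K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. In *FOCS*, 2012.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. *JMLR*, 2018.

J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 2014.

R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing*, 2004.

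J. Yang, W. Hu, J. D. Lee, and S. S. Du. Impact of representation learning in linear bandits. In *ICLR*, 2021.

J. Yang, Q. Lei, J. D. Lee, and S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. *arXiv:2203.15664*, 2022.

## A PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* Given a sketch in dimension $M$, let $P=\Theta A$. Then $P_{jj}\ge1/2$ and $\|P\mathbf e_j\|_4\le3/2$. Pair $\mathbf a_j=A\mathbf e_j/P_{jj}$ with row $j$ of $\Theta$. The uniform law on these pairs is admissible and has $\mathbb E(\mathbf a'^\top\boldsymbol\theta)^4\le81/M$. This proves the first inequality.

Now let $\lambda\ge1$ be feasible in Definition 1, so that $\mathbb E\phi(\mathbf a'^\top\boldsymbol\theta)\le1/(\lambda^2T)$. Put $M=\lfloor\lambda^2T/64\rfloor$ and draw $2M$ independent pairs. Each sum $\sum_{i\ne j}\phi(\mathbf a_j^\top\boldsymbol\theta_i)$ has mean at most $1/32$. By Markov's inequality, some outcome has $M$ indices $j$ whose sum is at most $1/16$.

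In these sums $\phi$ equals the fourth power. The retained pairs therefore satisfy $\|\Theta A\mathbf e_j-\mathbf e_j\|_4\le1/2$, and form a sketch by the triangle inequality. Thus $\lambda^2T/64<\mathsf M+1\le2\mathsf M$. □

*Proof of Theorem 1.* The uniform law on the pairs $(\mathbf e_i,\mathbf e_i)$ gives the lower bound. For the upper bounds, take an admissible law with $\mathbb E\phi(Z)\le1/T$, where $Z=\lambda\mathbf a'^\top\boldsymbol\theta$.

**General $s$.** Attach to each $\boldsymbol\theta$ a set $S$ of exactly $s$ coordinates containing its support. Replace coordinate $i$ by $\lceil d\,\mathbb P(i\in S)/s\rceil$ copies. Give every copy the entry $a_i$, and move the element $i$ of $S$, with its coefficient, to a uniformly random copy. Inner products are unchanged. There are now at most $2d$ coordinates, each in $S$ with probability at most $s/d$. So the event $O=\{S\cap S'\ne\varnothing\}$ has probability at most $s^2/d$.

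Fix a set $U$ of coordinates and consider the atoms with $S\subseteq U$, having masses $p_i$. The matrix with entries $\sqrt{p_ip_j}\,\mathbf a_j^\top\boldsymbol\theta_i$ has rank at most $|U|$. Its squared trace is at most its rank times its squared Frobenius norm, so

$$\lambda^2\,\mathbb P(S\subseteq U)^2\le|U|\ \mathbb E\big[Z^2\,\mathbb I\{S\cup S'\subseteq U\}\big].\tag{2}$$

Include each coordinate in $U$ independently with probability $\kappa$. Taking square roots in (2), averaging over $U$, and applying Cauchy–Schwarz gives $\lambda^2\kappa^{2s}\le2d\kappa\,\mathbb E[Z^2\kappa^{|S\cup S'|}]$. Hence

$$\lambda^2\le2d\kappa\big(\mathbb EZ^2+\kappa^{-s}\,\mathbb E[Z^2\mathbb I_O]\big).$$

For any event $E$, splitting at $|Z|=1$ gives $\mathbb E[Z^2\mathbb I_E]\le1/T+\sqrt{\mathbb P(E)/T}$. With $h=\min\{d,T\}$, we obtain

$$\lambda^2\le\frac{4d\kappa}{\sqrt T}\Big(1+\frac{s\kappa^{-s}}{\sqrt h}\Big).$$

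If $s\le\sqrt h$, choose $\kappa^s=s/\sqrt h$ and use $s^{1/s}\le3/2$. Otherwise $h^{1/(2s)}\le3/2$, and (2) with all coordinates gives $\lambda^2\le4d/\sqrt T$. Either case proves the claim.

**The case $s\le2$.** The general bound covers $s=1$. For $s=2$, we first show that any $5d$ two-sparse vectors contain a linearly dependent subfamily of size at most $g=4\log_2d+6$.

View the vectors as edges of a multigraph on $[d]$, padding supports to size two. Repeatedly deleting vertices of degree at most four leaves a nonempty graph of minimum degree at least five. Among the balls $B_r$ around one of its vertices, some $r\le\log_2d$ satisfies $|B_{r+1}|\le2|B_r|$. The ball $B_{r+1}$ spans at least $5|B_r|/2>|B_{r+1}|$ edges, so two of them lie outside its breadth-first tree. These two edges, with the tree paths from their endpoints to the root, form a subgraph with at most $g$ edges and more edges than vertices. Its vectors are dependent.

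Given such a relation $\sum_i\alpha_i\boldsymbol\theta_i=\mathbf0$, choose $j$ with $|\alpha_j|$ largest and multiply by $\mathbf a_j$. Some $i\ne j$ then has $|\mathbf a_j^\top\boldsymbol\theta_i|\ge1/g$.

Among $10d$ independent draws there are thus always more than $5d$ such ordered pairs. Otherwise, deleting one index per pair would leave $5d$ draws with none. Taking expectations gives $\mathbb P(|\mathbf a'^\top\boldsymbol\theta|\ge1/g)\ge1/(20d)$. Therefore $\phi(\lambda/g)\le20d/T$, and $\lambda\le g\max\{1,\sqrt{20d/T}\}$. □

## B PROOFS OF LEMMAS 2 AND 3 AND PROPOSITION 1

We use the following form of the Kiefer–Wolfowitz argument.

**Fact.** *Every nonempty compact convex set $\mathcal C$ of positive semidefinite $s\times s$ matrices contains a matrix $G$ with $G'\preceq sG$ for all $G'\in\mathcal C$.*

To see this, restrict to the sum of the ranges and maximize $\log\det$. First-order optimality gives $\mathrm{tr}(G^{-1}G')\le s$.

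*Proof of Lemma 2.* For each $J$, work in the span of the restricted arms $\mathbf x_J$. Apply the Fact to the convex hull of the matrices $\mathbf x_J\mathbf x_J^\top$, obtaining $G_J$. For the current list of anchors, initially empty, put

$$V_J=e^{-2L}G_J+\sum_i\mathbf z_{i,J}\mathbf z_{i,J}^\top,\qquad\mathcal A_J=\{\mathbf x:\mathbf x_J^\top V_J^{-1}\mathbf x_J\le1\}.$$

While some arm violates (a), append it to the list. This at least doubles $\det V_J$ on a set of supports of mass at least $1/4$. After $i$ steps, $V_J\preceq(e^{-2L}+is)G_J$. Thus $i(\log2)/4\le s\log(1+ise^{2L})$, which forces $i\le CsL$.

Set $c_{J,i}(\mathbf x)=\mathbf z_{i,J}^\top V_J^{-1}\mathbf x_J$, so that $\|\mathbf c_J(\mathbf x)\|_2\le1$ on $\mathcal A_J$. For $\mathbf w$ as in (b), we have $\|\mathbf w_J\|_{G_J}\le1$. On $\mathcal A_J$,

$$|\mathbf r_J(\mathbf x)^\top\mathbf w|=e^{-2L}|\mathbf w_J^\top G_JV_J^{-1}\mathbf x_J|\le e^{-2L}\|V_J^{-1}\mathbf x_J\|_{G_J}\le e^{-L}.$$

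Finally, pad the list to length $k$ with anchors having zero coefficients. □

*Proof of Lemma 3.* By homogeneity, it suffices to treat the set $\mathcal W$ of $s$-sparse vectors with $\rho(\mathbf w)=1$. Define

$$F(\pi,\mathbf w)=\sum_Jq_J\min\big\{1,\ 8T\,\mathbb E_\pi\phi(\Lambda b_J(\mathbf x;\mathbf w))\big\}.$$

Take any finitely supported law $p$ on $\mathcal W$. Let $\mathbf x_{\mathbf w}$ attain the maximum defining $\rho(\mathbf w)$, and let $\pi$ be its law under $p$. Put

$$\mathcal B_J=\big\{\mathbf w:\ |b_J(\mathbf x_{\mathbf w};\mathbf w)|\ge1,\ \ 8T\,\mathbb E_\pi\phi(\Lambda b_J(\mathbf x;\mathbf w))<1\big\}.$$

Suppose that $p(\mathcal B_J)\ge1/8$. Drawing $\mathbf w$ from $p(\cdot\mid\mathcal B_J)$ gives the admissible pair

$$(\mathbf a,\boldsymbol\theta)=\big(\mathbf r_J(\mathbf x_{\mathbf w}),\ \mathbf w/b_J(\mathbf x_{\mathbf w};\mathbf w)\big).$$

The conditional law of $\mathbf x_{\mathbf w}$ is at most $8\pi$. Hence $\mathbb E\phi(\Lambda\mathbf a'^\top\boldsymbol\theta)\le1/T$, contradicting $\Lambda>\lambda_T$.

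So $p(\mathcal B_J)<1/8$ for every $J$, and $\mathbb E_pF(\pi,\mathbf w)\ge1/4-1/8$. The function $F$ is continuous and concave in $\pi$. The minimax theorem on finite subsets of $\mathcal W$, followed by compactness of the simplex, gives one $\pi$ with $F(\pi,\mathbf w)\ge1/8$ for all $\mathbf w\in\mathcal W$. Fix this $\pi$. For every $\mathbf w\in\mathcal W$, a set of supports $J$ of mass at least $1/16$ satisfies

$$\mathbb E_\pi\phi(z)\ge\frac1{128T},\qquad z=\Lambda b_J(\mathbf x;\mathbf w).\tag{3}$$

Let $\Omega$ be the set of functions $\omega:\mathcal A\to[0,1]$ with $\mathbb E_\pi\omega^2\le1/T$. When (3) holds, the function

$$\omega'=\frac{\min\{1,z^2\}}{128T\,\mathbb E_\pi\phi(z)}$$

belongs to $\Omega$ and has $\mathbb E_\pi[\omega'z^2]=1/(128T)$.

It remains to remove the dependence of $\omega'$ on $\mathbf w$. For each pair $(J,I)$, apply the Fact to the matrices $\mathbb E_\pi[\omega\,(\mathbf r_J)_I(\mathbf r_J)_I^\top]$ with $\omega\in\Omega$. It yields $\omega_{J,I}\in\Omega$ such that $\mathbb E_\pi[\omega_{J,I}b_J^2]\ge\mathbb E_\pi[\omega' b_J^2]/s$ for all $\omega'\in\Omega$ and all $\mathbf w$ supported on $I$. □

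*Proof of Proposition 1.* First consider one pass over a group $\mathcal T$, conditionally on the past. Write $n=n_\ell\le N$ and $b_{t,J}(\mathbf x)=b_J(\mathbf x;\mathbf w_t)$, with each task using its own anchors and design $\pi_t$. Set

$$\rho_t=\rho(\mathbf w_t),\qquad v=\frac{\gamma^2|\mathcal T|}T,\qquad\chi=\frac{\gamma\sum_{t\in\mathcal T}\rho_t^2}{128\,s\Lambda^2T\beta^2}.$$

In Steps 1–3, the constants $C$ do not depend on $\gamma$ or $C_0$. We will choose $\gamma$ small, and then $C_0$ large in terms of $\gamma$.

**Step 1: the scores.** Given the probe arms, a residual tested for $J$ at level $j$ equals $b_{t,J}(\mathbf x)$ plus sub-Gaussian noise with variance proxy at most $2^{j+1}/n$. Call $J$ *clean* if every such noise term has magnitude at most $2^{j/2}\beta/2$. A fixed $J$ fails to be clean with probability at most $2NTe^{-C_0L/16}\le v$.

Fix $J$ and $I$, and define

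$$W=\frac\gamma{\beta^2}\sum_{t\in\mathcal T}\omega^t_{J,I}(X_t)\,u^{(1)}_{t,J}u^{(2)}_{t,J}\,\mathbb I\{|b_{t,J}(X_t)|<2\beta\}.$$

Given the probe arms, the noise terms in the residuals $u^{(i)}_{t,J}$ are fixed linear combinations of disjoint sets of martingale differences. Any product of distinct such terms has mean zero. Since the $X_t$ are independent, the summands of $W$ are uncorrelated, and

$$\mu:=\mathbb EW=\frac\gamma{\beta^2}\sum_t\mathbb E_{\pi_t}\big[\omega^t_{J,I}\,b_{t,J}^2\,\mathbb I\{|b_{t,J}|<2\beta\}\big].$$

When $|b_{t,J}(X_t)|<2\beta$, the residuals have fourth moments at most $C\beta^4$. Together with $\mathbb E_{\pi_t}(\omega^t_{J,I})^2\le1/T$, this gives $\mathrm{Var}\,W\le Cv$.

With $\bar\mu=\min\{\mu,1/2\}$, the following inequalities hold pointwise:

$$\mathrm{clip}(W)\ge\bar\mu+(W-\mu)-(W-\mu)^2,\qquad\mathrm{clip}(W)^2\le4\bar\mu+2(W-\mu)^2.$$

If $J$ is clean, then either $J$ is refuted and $Y_{J,I}=2$, or $Y_{J,I}=\mathrm{clip}(W)$. Take $I=J^*$ and put $g_J=\bar\mu+\mathbb P(J\text{ is refuted})$. It follows that

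$$\mathbb EY_{J,J^*}\ge g_J-Cv,\qquad\mathbb EY_{J,J^*}^2\le4g_J+Cv.\tag{4}$$

For $J=J^*$ and any $I$, Lemma 2 gives $|b_{t,J^*}|\le e^{-L}\le\beta/2$. So $J^*$ is not refuted when it is clean. Moreover $\mu\le\gamma|\mathcal T|e^{-2L}/\beta^2\le v$. Using $\mathrm{clip}(W)\le W+W^2$, we obtain

$$\mathbb EY_{J^*,I}\le Cv,\qquad\mathbb EY_{J^*,I}^2\le Cv.\tag{5}$$

**Step 2: large biases.** Consider an arm with bias $|b|\ge2\beta$. Let $j$ be the largest level with $|b|\ge2\cdot2^{j/2}\beta$. Drawing this arm at level $j$ refutes $J$, provided $J$ is clean.

We claim that $s2^j\ge b^2/(8\beta^2)$. If $2^j<n$, this follows from maximality. If $2^j=n$, it follows from $b^2\le(1+\sqrt k)^2\le sn\beta^2$. The expected number of such draws is therefore at least

$$\xi=\frac1{8\beta^2}\sum_t\mathbb E_{\pi_t}\big[b_{t,J}^2\,\mathbb I\{|b_{t,J}|\ge2\beta\}\big].$$

The draws are independent, so $J$ is refuted with probability at least $1-e^{-\xi}-v\ge\frac12\min\{1,\xi\}-v$. Since $\gamma\le1/8$ and $\omega\le1$,

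$$g_J\ge\frac12\min\Big\{1,\ \frac\gamma{\beta^2}\sum_t\mathbb E_{\pi_t}\big[\omega^t_{J,J^*}b_{t,J}^2\big]\Big\}-v.$$

Suppose $\chi>0$. Let $\tau_J\in[0,1]$ be the fraction of $\sum_t\rho_t^2$ contributed by tasks for which $J$ belongs to the set in Lemma 3. Then $\sum_Jq_J\tau_J\ge1/16$, and the last minimum is at least $\tau_J\min\{1,\chi\}$. Hence

$$\bar g:=\sum_Jq_Jg_J\ge\tfrac1{32}\min\{1,\chi\}-v.\tag{6}$$

This also holds trivially when $\chi=0$.

**Step 3: the weight of the true support.** By (4) and (5), $\mathbb ED_{J^*}\ge\bar g-Cv$ and $\mathbb ED_{J^*}^2\le8\bar g+Cv$. Using $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, and then (6), we get an absolute constant $C_1$ such that

$$\mathbb E\big[(1+D_{J^*}/32)^{-1}\big]\le1-\bar g/64+Cv\le\exp\big(-2^{-11}\min\{1,\chi\}+C_1v\big).$$

Now run through all passes of phase $\ell$ in all groups. The process

$$q_{J^*}^{-1}\exp\Big(\sum_{\text{passes so far}}\big(2^{-11}\min\{1,\chi\}-C_1v\big)\Big)$$

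is a nonnegative supermartingale starting at $|\mathcal J|\le e^{sL}$. Also $q_{J^*}\le1$, and the values of $v$ sum to $\gamma^2H$. Choose $\gamma$ with $C_1\gamma^2\le2^{-14}$. By Markov's inequality, with probability at least $1-e^{-2L}$,

$$\sum_{\text{passes}}\min\{1,\chi\}\le2^{11}\big(sL+2L+C_1\gamma^2H\big)\le H/4.\tag{7}$$

**Step 4: the medians.** With probability at least $1-e^{-2L}$, every anchor average in this phase is within $\beta$ of its mean. Assume this event and (7).

At any arm, supports of total mass at least $1/2$ have error at least that of the weighted median. By Lemma 2(a), a subset of them of mass at least $1/4$ also have that arm in $\mathcal A_J$. The output of a pass therefore has error at most $\rho_t+\sqrt k\beta$.

At the arm attaining $\varepsilon_{t,\ell}$, at least $H/2$ passes have error at least $\varepsilon_{t,\ell}$. By (7), at least $H/4$ of these have $\chi<1$. Consequently,

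$$\varepsilon_{t,\ell}^2\le2k\beta^2+\frac8H\sum_{\text{passes of }t\text{ with }\chi<1}\rho_t^2.$$

Summing over tasks and using (7) again gives

$$\sum_t\varepsilon_{t,\ell}^2\le\big(2k+256s\Lambda^2/\gamma\big)T\beta^2\le CsL^2\Lambda^2T/n.\qquad\square$$

## C PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* Say that task $t$ fails in phase $\ell$ if $\varepsilon_{t,\ell}>2^{-\ell}$. If it has not failed before phase $\ell$, then an optimal arm is active and every active arm has gap at most $8\cdot2^{-\ell}$. Active sets only shrink, so this bound on the gaps persists even if phase $\ell$ fails.

At most $2L$ phases start, and phase $\ell$ occupies at most $Cs^2L^2n_\ell$ rounds per task. Up to and including its first failure, each task thus incurs regret at most $Cs^2L^2\nu$ per phase.

On the event of Proposition 1, at most $CsL^2\Lambda^2T\,2^\ell/\nu$ tasks fail in phase $\ell$. A first failure in that phase costs at most $8N2^{-\ell}$ afterwards. The complementary events contribute at most $2NT\cdot4Le^{-2L}\le C$ in expectation. The expected regret is therefore at most

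$$CL^3T\big(s^2\nu+s\Lambda^2N/\nu\big).$$

If $\Lambda\sqrt{N/s}\ge1$, the choice of $\nu$ gives the theorem. Otherwise $N<s$, and the trivial bound $2TN$ suffices. □

*Proof of Theorem 3.* First suppose $\lambda_T\le64$. Take arms $\pm\mathbf e_1$ and $\mathbf w=\mathbf e_1/(2\sqrt N)$. By Pinsker's inequality, the laws of the history under $\sigma_t=\pm1$ are within total variation $1/2$. Each round of task $t$ then costs at least $1/(4\sqrt N)$, which proves the claim.

Now suppose $\lambda_T>64$. Put $\lambda=\lambda_T/2$ and choose an admissible law for which $\lambda$ is feasible.

**The instance.** Keep those pairs $(\mathbf a',\boldsymbol\theta')$ for which $\mathbb E_{\boldsymbol\theta}\phi(\lambda\mathbf a'^\top\boldsymbol\theta)\le2/T$. They have mass at least $1/2$. Let $\mathcal K$ consist of their arms and the negatives of these arms.

Draw $\boldsymbol\theta$ from the law conditioned on the retained pairs, and put $\mathbf u=\boldsymbol\theta/\max_{\mathbf x\in\mathcal K}\mathbf x^\top\boldsymbol\theta$. The denominator is at least one, so

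$$\max_{\mathbf x\in\mathcal K}|\mathbf x^\top\mathbf u|=1,\qquad\mathbb E\,\phi(\lambda\mathbf x^\top\mathbf u)\le4/T\quad\text{for every }\mathbf x\in\mathcal K.\tag{8}$$

Set $\mathbf w=\alpha\mathbf u$ with $\alpha=c_0\min\{1,\lambda/\sqrt N\}$, for a small absolute constant $c_0$.

**The information in the history.** Let $P_{\mathbf u}$ be the law of the whole history given $\mathbf u$, averaged over the signs. Let $P_0$ be its law when all weights are zero. Write $\mu_{t,i}=\alpha\mathbf x_{t,i}^\top\mathbf u$ and $Z_{t,i}=\sum_{j\le i}\mu_{t,j}y_{t,j}$. In either setting,

$$\frac{dP_{\mathbf u}}{dP_0}=\prod_{t=1}^T\cosh(Z_{t,N})\exp\Big(-\frac12\sum_i\mu_{t,i}^2\Big).$$

Under $P_0$ we have $\mathbb EZ_{t,N}^2=\mathbb E\sum_i\mu_{t,i}^2$. With $\psi(z)=z^2/2-\log\cosh z$, it follows that

$$\mathrm{KL}(P_0\|P_{\mathbf u})=\sum_t\mathbb E_0\,\psi(Z_{t,N}).$$

We have $\psi''=\tanh^2$. Comparing second derivatives gives $\tanh^4z\le12\psi(z)$. For standard Gaussian $y$ and $|\mu|\le1$, Taylor's theorem yields

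$$\mathbb E\psi(z+\mu y)-\psi(z)\le\mu^2\tanh^2z+3\mu^4\le\frac{12\psi(z)+4\phi(\sqrt N\mu)}N.$$

The last step uses $N\mu^4\le\phi(\sqrt N\mu)$, together with $ab\le b^2+\min\{a,a^2\}$ for $a=N\mu^2$ and $b=\tanh^2z\le1$.

Under $P_0$ the chosen arms are independent of $\mathbf u$. By (8), $\mathbb E_{\mathbf u}\mathbb E_0\phi(\sqrt N\mu_{t,i})\le4c_0^2/T$. Iterating the preceding display over $i$ and summing over $t$ gives

$$\mathbb E_{\mathbf u}\mathrm{KL}(P_0\|P_{\mathbf u})\le16e^{12}c_0^2.$$

For small $c_0$, Pinsker's and Jensen's inequalities give $\mathbb E_{\mathbf u}\mathrm{TV}(P_0,P_{\mathbf u})\le1/8$.

**The regret.** Since $\lambda>32$, (8) implies that every fixed arm satisfies

$$\mathbb E_{\mathbf u}|\mathbf x^\top\mathbf u|\le\frac14+\frac4{T\phi(\lambda/4)}\le\frac5{16}.$$

The same bound holds for an arm chosen under $P_0$. Under the true law, therefore, $\mathbb E|\mathbf x_{t,i}^\top\mathbf u|\le5/16+1/8<1/2$. The best arm has mean $\alpha$, so every round costs at least $\alpha/2$ in expectation. Each task costs at least $\frac{c_0}2\min\{N,\lambda\sqrt N\}$, as required. □
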